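# JUMPS AND PATH LENGTH OF THE MODE OF THE RECURSIVE KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

We study how the maximizer of the recursive kernel density estimator on $\mathbb R^d$, with stepsize $n^{-\alpha}$ and bandwidth proportional to $n^{-a}$, moves as observations arrive. The observations are independent, the kernel is smooth and compactly supported, and the mode is nondegenerate. If $a<\alpha/(d+4)$, the maximizer almost surely jumps only finitely often. If $\alpha/(d+4)\le a<\alpha/d$, it jumps $n^{1-(\alpha+ad)/2+o(1)}$ times in $n$ steps, and in the interior of this range we prove a strong law with an explicit constant. We also determine the growth exponent of the distance travelled. Both exponents are largest at the bandwidth that is optimal for estimating the density.

*2020 Mathematics Subject Classification.* 62G07; 62L20; 60F15; 60G70.

*Key words and phrases.* Mode; Recursive density estimation; Stochastic approximation; Changes of leader; Strong law.

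## 1. Introduction

A recursive density estimator is cheap to update when an observation arrives. Its mode, however, has to be found again, and the natural way to do so is to search near the previous mode. This paper asks how often such a search must fail, and how far the estimated mode travels on its way to the true one.

Let $X_1,X_2,\dots$ be random vectors in $\mathbb R^d$ with density $f$, and let $\theta$ maximize $f$ on a compact set $\Omega$. Given a kernel $K$, stepsizes $(\gamma_n)$ and bandwidths $(h_n)$, the estimator of Mokkadem, Pelletier and Slaoui [11] and its mode are

$$f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_nh_n^{-d}K\Big(\frac{x-X_n}{h_n}\Big),\qquad \theta_n\in\arg\max_{\Omega}f_n. \tag{1}$$

The maximizer is chosen measurably, and $\theta_n=\theta_{n-1}$ whenever $\theta_{n-1}$ still maximizes $f_n$.

**Definition 1.1.** Fix $\tau>0$. There is a *jump* at time $k$ if $|\theta_k-\theta_{k-1}|>\tau h_k$. The number of jumps and the path length up to time $n$ are

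$$J_n=\sum_{k=2}^n\mathbf 1\{|\theta_k-\theta_{k-1}|>\tau h_k\},\qquad V_n=\sum_{k=2}^n|\theta_k-\theta_{k-1}|.$$

Earlier work on kernel modes concerns the error $\theta_n-\theta$. For the nonrecursive estimator, see Parzen [13] and Romano [14]. Tsybakov [16] estimated the mode by a stochastic gradient method. Mokkadem, Pelletier and Thiam [12] obtained weak and strong rates for the maximizer of a recursive density estimator. Ben Khadher and Slaoui [1] studied (1) under strong mixing and gave upper bounds on the error whose form changes at $a=\alpha/(d+4)$. Results on the error do not determine $J_n$ or $V_n$, and we know of no earlier study of these quantities.

The closest results concern random walks. The sign changes of a single walk are governed by its local time; see [2]. Devroye, Lugosi and Neu [4] showed that the leader among $N$ sequences perturbed by independent random walks changes $O(\sqrt{n\log N})$ times in expectation. Here the competitors form a continuum, they are correlated, and their effective number grows. For small bandwidths we nevertheless obtain an almost sure equivalent of the number of changes, including its constant.

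The proofs borrow three ideas: the follow-the-leader decomposition of online learning [10], Erdős's antichain argument [5], and the principle that the highest peaks of a local empirical process have a deterministic shape [3].

Section 2 states the results, Section 3 evaluates them for the usual stepsize, and Section 4 concludes. The proofs are in Section 5.

## 2. Assumptions and main results

We work under the following assumptions.

**(A1)** $K$ is a probability density of class $C^4$, it vanishes outside the unit ball, and $\int zK(z)\,dz=0$.

**(A2)** $\gamma_n=n^{-\alpha}$ and $h_n=h_1n^{-a}$, with $h_1>0$, $0<\alpha\le1$ and $0<a<\alpha/d$.

**(A3)** $f$ is bounded and of class $C^2$, with bounded second derivatives. Its maximizer $\theta$ on $\Omega$ is unique and interior to $\Omega$, and $H=\nabla^2f(\theta)$ is negative definite.

**(A4)** The $X_i$ are independent.

*Remark 2.1.* Since $\gamma_1=1$, the initial function $f_0$ plays no role. The range of $a$ is the whole range considered in [1]. Assumptions (A1) and (A4) are more restrictive than their counterparts there.

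We use the notation

$$a^*=\frac{\alpha}{d+4},\qquad u_n=\gamma_nh_n^{-d},\qquad p_n=\sqrt{\gamma_nh_n^d},$$

$$\kappa=\frac d4\big(a(d+4)-\alpha\big),\qquad \omega=\begin{cases}2&\text{if }\alpha<1,\\1+ad&\text{if }\alpha=1.\end{cases}$$

**Theorem 2.1.** *Under (A1)–(A4), for every $\tau>0$, the following hold almost surely.*

*(i) If $a<a^*$, then $J_n$ is bounded.*

*(ii) If $a=a^*$, then $J_n=n^{1-(\alpha+ad)/2+o(1)}$.*

*(iii) If $a>a^*$, then*

$$\lim_{n\to\infty}\frac{J_n}{n\sqrt{\gamma_nh_n^d\log n}}=\frac{2}{2-\alpha-ad}\left(\frac{2\,\omega\,\kappa\,f(\theta)}{\int K^2}\right)^{1/2}.$$

*In case (iii), for each $\delta>0$, all but $o(J_n)$ of the jumps up to time $n$ are longer than $u_n^{1/4}n^{-\delta}$.*

**Theorem 2.2.** *Under (A1)–(A4), almost surely,*

$$V_n\sim\frac{f(\theta)\int|H^{-1}\nabla K|}{1-\alpha+a}\,\frac{n\gamma_n}{h_n}\quad\text{if }a<a^*,\qquad\quad V_n=n^{1-(3\alpha+ad)/4+o(1)}\quad\text{if }a\ge a^*.$$

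*Remark 2.2.* The limit in (iii) depends neither on $\tau$ nor on $H$. In that regime $|\theta_n-\theta|\le u_n^{1/4}\log n$ eventually, by (5) below. So a typical jump is as long as the whole estimation error, up to a factor $n^{o(1)}$.

## 3. The usual choice of parameters

As $a$ increases, the exponent of $J_n$ passes discontinuously from zero to its maximum at $a^*$, and then decreases. The exponent of $V_n$ is continuous, increases up to $a^*$, and decreases afterwards. The value $a^*$ is also the one that balances the squared bias and the variance of $f_n$ [11].

For $\gamma_n=1/n$ and $a=1/(d+4)$, the tuning favoured in [1], we get

$$J_n=n^{2/(d+4)+o(1)},\qquad V_n=n^{1/(d+4)+o(1)}.$$

Table 1 compares three bandwidths in dimension one.

| $h_n$ | $J_n$ | $V_n$ |
|---|---|---|
| $n^{-1/7}$ | bounded | $\asymp n^{1/7}$ |
| $n^{-1/5}$ | $n^{2/5+o(1)}$ | $n^{1/5+o(1)}$ |
| $n^{-1/3}$ | $\sim2\big(f(\theta)/\int K^2\big)^{1/2}n^{1/3}\sqrt{\log n}$ | $n^{1/6+o(1)}$ |

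TABLE 1. Almost sure behaviour given by the theorems for $d=1$ and $\gamma_n=1/n$.

## 4. Conclusion

Under (A1)–(A4), a search within a fixed number of bandwidths of $\theta_{n-1}$ finds $\theta_n$ for all large $n$ if and only if $a<\alpha/(d+4)$. The bandwidth that is optimal for the density lies just outside this range, and it maximizes the growth exponents of both the number of failures and the path length.

We have not obtained exact equivalents for $J_n$ when $a=a^*$, or for $V_n$ when $a\ge a^*$. Strongly mixing observations and kernels with unbounded support are not covered.

## 5. Proofs

Throughout, $c$ and $C$ are positive constants, time indices are large, and $\mathcal F_n=\sigma(X_1,\dots,X_n)$. The norm $\|\cdot\|$ is the supremum over $\Omega$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. Such events almost surely hold for all large $n$. An upper bound containing $n^{o(1)}$ is meant to hold with $n^\epsilon$ for every fixed $\epsilon>0$.

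We use four classical facts.

**(F1)** [7] If $S$ is a sum of martingale differences bounded by $b$, with total conditional variance $\langle S\rangle$, then $\mathbb P(S\ge y,\langle S\rangle\le s^2)\le\exp(-y^2/(2s^2+2by))$.

**(F2)** [15, Theorem 5.2.2] If moreover the terms are independent, $\operatorname{Var}S=s^2$, $y/s\to\infty$ and $by/s^2\to0$, then $\mathbb P(S\ge y)=\exp(-(1+o(1))y^2/2s^2)$.

**(F3)** [6] If $Y_t\in[0,C]$ is adapted, then almost surely $\sum Y_t$ and $\sum\mathbb E[Y_t|\mathcal F_{t-1}]$ converge or diverge together. When they diverge, their partial sums are equivalent.

**(F4)** [8] Negative association is preserved by independent unions and by increasing functions of disjoint subfamilies. For negatively associated $Y_j$, both $\mathbb P(\text{all }Y_j\ge y)$ and $\mathbb P(\text{all }Y_j<y)$ are at most the products of the individual probabilities.

### 5.1. Uniform bounds and the case $a<a^*$

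Put $K_i(x)=K((x-X_i)/h_i)$. Then

$$f_n=\sum_{i\le n}w_{n,i}K_i,\qquad w_{n,i}=u_i\prod_{i<j\le n}(1-\gamma_j).$$

If $\alpha=1$, then $w_{n,i}=u_n(i/n)^{ad}$. If $\alpha<1$, then $w_{n,i}\le u_ie^{-(n-i)\gamma_n}$, with equivalence when $(n-i)\gamma_n$ is bounded. In both cases $\sum_iw_{n,i}h_i^d=1$ and

$$\max_iw_{n,i}\le Cu_n,\qquad\sum_iw_{n,i}^2h_i^d\sim\frac{u_n}{\omega},\qquad\sum_iw_{n,i}h_i^{d+2}=O(h_n^2+u_n). \tag{2}$$

Consequently,

$$\|\mathbb Ef_n-f\|=O(h_n^2+u_n),\qquad\|\nabla^2\mathbb Ef_n-\nabla^2f\|\to0. \tag{3}$$

**Lemma 5.1.** *For $I\subset\{1,\dots,n\}$ let $S_I=\sum_{i\in I}w_{n,i}(K_i-\mathbb EK_i)$. W.o.p.,*

$$h_n^j\|\nabla^jS_I\|\le\lambda\sqrt{u_n}\log n,\qquad 0\le j\le3,$$

*with $\lambda=1$. One may take $\lambda=\log^{-2}n$ if $I\subset[1,n/\log^4n]$ or $I\subset[n-C\gamma_n^{-1}\log^{-4}n,\,n]$.*

*Proof.* Each coordinate of $h_n^j\nabla^jS_I(x)$ has terms bounded by $Cu_n$ and variance at most $C\lambda^2u_n$. Apply (F1) on a grid of polynomial size. The derivatives up to order four are bounded by a power of $n$, so the bound extends to $\Omega$. ∎

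*Proof of Theorems 2.1 and 2.2 for $a<a^*$.* Here $\sqrt{u_n}\log n=o(h_n^2)$. By Lemma 5.1 and (3), almost surely $\theta_n\to\theta$ and $\|\nabla^2f_n-\nabla^2f\|\to0$. Eventually $\nabla f_n(\theta_n)=\nabla f_{n-1}(\theta_{n-1})=0$, so (1) and Taylor's formula give

$$\theta_n-\theta_{n-1}=-\frac{u_n}{h_n}\,(H+o(1))^{-1}\nabla K\Big(\frac{\theta_{n-1}-X_n}{h_n}\Big).$$

This is $o(h_n)$, so there are finitely many jumps. The variables $u_nh_n^{-1}|H^{-1}\nabla K((\theta_{n-1}-X_n)/h_n)|$ are bounded. Their conditional means are equivalent to $\gamma_nh_n^{-1}f(\theta)\int|H^{-1}\nabla K|$, which is not summable. Now apply (F3). ∎

### 5.2. The highest peaks

From now on $a\ge a^*$, so that $h_n^2=O(\sqrt{u_n})$. Put $M_n=f_n(\theta_n)$ and

$$T_n(L)=\{x\in\Omega:f_n(x)\ge M_n-Lu_n\},\qquad\rho_n=u_n^{1/4}\log n,$$

$$\sigma_n^2=\frac{f(\theta)\int K^2}{\omega}\,u_n,\qquad\Lambda_n=\sigma_n\sqrt{2\log n}.$$

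Let $B_n$ be the closed ball of centre $\theta$ and radius $\rho_n$, and let $kB_n$ be the concentric ball of radius $k\rho_n$. Note that $(\rho_n/h_n)^d=n^{\kappa+o(1)}$, and that $\operatorname{Var}f_n(x)\sim\sigma_n^2$ uniformly on $2B_n$. By Plancherel's formula,

$$\int(K(z)-K(z+v))^2dz\ge c\min(1,|v|^2). \tag{4}$$

By (A3), $f(\theta)-f(x)\asymp|x-\theta|^2$ on $\Omega$. Hence Lemma 5.1 and (3) give, w.o.p.,

$$\|f_n-f\|\le2\sqrt{u_n}\log n,\qquad T_n(u_n^{-1/2})\subset\tfrac12B_n. \tag{5}$$

For $\kappa>0$ and $0<\epsilon<\kappa/2$, let

$$U_n(\epsilon)=\{x\in B_n:f_n(x)\ge f(\theta)+\sqrt{\kappa-\epsilon}\,\Lambda_n\}.$$

For $\kappa=0$, let $U_n(\epsilon)=B_n$.

**Lemma 5.2.** *Let $\kappa>0$ and $0<\epsilon<\kappa/2$.*

*(a) W.o.p., $M_n\ge f(\theta)+\sqrt{\kappa-\epsilon}\,\Lambda_n$.*

*(b) With probability $1-O(n^{-\epsilon/2})$, $\sup_{B_n}(f_n-f)\le\sqrt{\kappa+\epsilon}\,\Lambda_n$.*

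*(c) W.o.p., $U_n(\epsilon)$ is covered by $n^{2\epsilon}$ balls of radius $h_n$. This also holds when $\kappa=0$, for every $\epsilon>0$.*

*(d) Let $0<\delta<\kappa/d$, and let $\eta>0$ be small enough. There are $\epsilon_0,c>0$ such that the following event $G_n$ has probability $1-O(n^{-c})$: no two points of $U_n(\epsilon_0)$ are at a distance in $[\eta h_n,\rho_nn^{-\delta}]$, and $\nabla^2f_n\le-c\Lambda_nh_n^{-2}\,\mathrm{Id}$ within distance $\eta h_n$ of $U_n(\epsilon_0)$.*

*Proof.* Let $\xi=f_n-\mathbb Ef_n$, and let $S=S_I$ with $I=(n/\log^4n,n]$. Take a grid of mesh $h_n/\log^2n$ in $2B_n$. It has $n^{\kappa+o(1)}$ points.

By Lemma 5.1 and (3), w.o.p. the functions $f_n-f$, $\xi$ and $S$ differ by $o(\Lambda_n)$ uniformly. Passing to the nearest grid point also changes $\xi$ and $h_n^2\nabla^2\xi$ by $o(\Lambda_n)$. By (F2), for fixed $y>0$ and uniformly on $2B_n$,

$$\mathbb P(S(x)\ge\sqrt y\,\Lambda_n)=n^{-y+o(1)}.$$

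A union bound proves (b).

Call points *separated* if their mutual distances exceed $2h_n\log^4n$. For separated points $x_j$ and $i\in I$, the nonnegative vector $(K_i(x_j))_j$ has at most one nonzero coordinate. Such a vector is negatively associated: two increasing functions of disjoint sets of coordinates, normalized to vanish at $0$, are nonnegative and have product zero. So (F4) applies to $(S(x_j))_j$.

For (a), choose $n^{\kappa-o(1)}$ separated points within $u_n^{1/4}$ of $\theta$. At these points $f=f(\theta)-o(\Lambda_n)$. The probability that $S<\sqrt{\kappa-\epsilon/2}\,\Lambda_n$ at all of them is at most $\exp(-n^{\epsilon/2-o(1)})$.

For (c), split the grid into $n^{o(1)}$ separated classes. The probability that $S\ge\sqrt{\kappa-3\epsilon/2}\,\Lambda_n$ at $k$ or more points of a class is at most $(n^{3\epsilon/2+o(1)})^k/k!$. Take $k=\lceil n^{7\epsilon/4}\rceil$. The case $\kappa=0$ is immediate.

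For (d), let $e$ be a unit vector. Since $\int K\partial_e^2K=-\int(\partial_eK)^2\le-c$, we have

$$\operatorname{Cov}\big(\xi(x),h_n^2\partial_e^2\xi(x')\big)\le-c\sigma_n^2$$

when $x'=x\in2B_n$. Moving $x'$ by at most $2\eta h_n$ changes this covariance by $O(\eta\sigma_n^2)$, so the bound persists for small $\eta$. Thus, for a small fixed $\beta>0$, the variables

$$\xi(x)+\beta h_n^2\partial_e^2\xi(x'),\qquad|x-x'|\le2\eta h_n,$$

have variance at most $\nu\sigma_n^2$ for some $\nu<1$. By (4), after increasing $\nu<1$, the same holds for

$$\tfrac12(\xi(x)+\xi(x')),\qquad\eta h_n/2\le|x-x'|\le2h_n\log^4n.$$

Let $x,x'$ run over the grid and $e$ over a net of mesh $\log^{-2}n$. This gives $n^{\kappa+o(1)}$ variables. Fix $\nu'\in(\nu,1)$. By (F1), all of them are at most $\sqrt{\nu'\kappa}\,\Lambda_n$ with probability $1-O(n^{-c})$.

On $U_n(\epsilon_0)$ we have $\xi\ge(\sqrt{\kappa-\epsilon_0}-o(1))\Lambda_n$. If $\kappa-\epsilon_0>\nu'\kappa$, the first family and (3) therefore give the Hessian bound. The second family excludes the forbidden pairs whose nearest grid points are not separated.

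There remain at most $n^{2\kappa-\delta d+o(1)}$ separated grid pairs within distance $2\rho_nn^{-\delta}$. By (F4), $S$ reaches the required level at both points of such a pair with probability at most $n^{-2(\kappa-\epsilon_0)+o(1)}$. It suffices to take also $\epsilon_0<\delta d/4$. ∎

Divide time into *blocks* $[n_j,n_{j+1})$, where $n_1=3$ and $n_{j+1}=n_j+\lceil\gamma_{n_j}^{-1}\log^{-4}n_j\rceil$. For $t\in[n_{j+1},n_{j+2})$ put $t^*=n_j$, so that $t-t^*\asymp\gamma_t^{-1}\log^{-4}t$. With the weights of time $t$,

$$f_t-\mathbb Ef_t=(1-O(\log^{-4}t))(f_{t^*}-\mathbb Ef_{t^*})+S_{(t^*,t]}.$$

Lemma 5.1 and (3) give the first statement below. The second follows from it, (5) and Lemma 5.2(a). For every small $\epsilon$, w.o.p.,

$$\|f_t-f_{t^*}\|+h_t^2\|\nabla^2(f_t-f_{t^*})\|\le C\sqrt{u_t},\qquad T_t(u_t^{-1/2})\subset U_{t^*}(\epsilon). \tag{6}$$

The point $\theta_{t+1}$ maximizes

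$$\frac{f_{t+1}}{1-\gamma_{t+1}}=f_t+u_t'K_{t+1},\qquad u_t'=\frac{u_{t+1}}{1-\gamma_{t+1}}=u_t(1+O(\gamma_t)). \tag{7}$$

Hence $\theta_{t+1}\in T_t(L_0)$, where $L_0=1+2\sup K$. Moreover, $\theta_{t+1}\ne\theta_t$ forces $|X_{t+1}-\theta_{t+1}|\le h_{t+1}$. By (6) and Lemma 5.2(c), w.o.p.,

$$\mathbb P(\theta_{t+1}\neq\theta_t\mid\mathcal F_t)\le t^{o(1)}h_t^d. \tag{8}$$

### 5.3. Near ties

We shall use the following *coin representation*. Suppose that, for $i$ in a set $I\subset[n/2,n]$, we are given sets $W_i\subset3B_n$ of probability $\asymp h_n^d$. Choose sets $W_i^*$ outside $4B_n$ with the same probabilities, and let $I^*=\{i\in I:X_i\in W_i\cup W_i^*\}$.

For $i\in I^*$, generate $X_i$ by drawing one point from $f$ conditioned on $W_i$, another from $f$ conditioned on $W_i^*$, and tossing a fair coin. Heads selects the first point. Tails contributes nothing to $f_n$ on $3B_n$. Comparison with a binomial variable gives

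$$\mathbb E(1+|I^*|)^{-1}\le C/(|I|h_n^d). \tag{9}$$

**Lemma 5.3.** *For each $\tau'>0$ there is $\eta'>0$ with the following property. Let $n-\gamma_n^{-1}/2\le k<n$ and $L\ge1$. Let $Q_1,Q_2,Q_3$ be closed cubes of diameter at most $\eta'h_n$ that meet $2B_n$, and put $y_j=\max_{Q_j}f_n/u_n$.*

*(a) If some $x_1\in Q_1$ and $x_2\in Q_2$ satisfy $|x_1-x_2|\ge\tau'h_n$, then*

$$\mathbb P(|y_1-y_2|\le L\mid\mathcal F_k)\le CL\big((n-k)h_n^d\big)^{-1/2}.$$

*(b) If the three cubes are at mutual distances at least $6h_n$, then*

$$\mathbb P(|y_1-y_3|\le L,\ |y_2-y_3|\le L\mid\mathcal F_k)\le CL^2\big((n-k)h_n^d\big)^{-1}.$$

*Proof.* For $i\in I=(k,n]$ we have $h_n\le h_i\le2h_n$ and $w_{n,i}\ge cu_n$. Following an arithmetic progression from a maximizer of $K$ until it leaves the support shows that

$$\sup_z\big(K(z)-K(z+v)\big)\ge\frac{\sup K}{1+2/|v|}.$$

Since $K$ is Lipschitz, for small $\eta'$ there is a ball $W_i$ of radius $\eta'h_n$, centred within $2h_n$ of $x_1$, such that $X_i\in W_i$ implies $\min_{Q_1}K_i-\max_{Q_2}K_i\ge c$.

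Condition on everything except the coins. Turning one coin to heads increases $y_1-y_2$ by at least $c$. The configurations with $|y_1-y_2|\le L$ thus form a union of at most $CL$ antichains. By Sperner's theorem, each antichain has probability at most $(1+|I^*|)^{-1/2}$. Now (9) proves (a).

For (b), use two families of coins, built on disjoint sets, for $Q_1$ and $Q_2$. Each family affects only its own cube. Conditionally on everything else, $y_3$ is fixed and $y_1,y_2$ are independent. Multiply the two antichain bounds, and apply the Cauchy–Schwarz inequality and (9). ∎

Apply the lemma with $n=t$ and $k=t^*$ to the cubes of a grid that meet $U_{t^*}(\epsilon)$. This collection is $\mathcal F_{t^*}$-measurable and has $O(t^{2\epsilon})$ members w.o.p. Since $\epsilon$ is arbitrary, (6) gives, for $1\le L\le u_t^{-1/2}$ and $F\in\mathcal F_{t^*}$,

$$\mathbb P\big(F\cap\{\operatorname{diam}T_t(L)\ge\tau'h_t\}\big)\le t^{o(1)}L\sqrt{u_t}\,\mathbb P(F)+O(t^{-10}), \tag{10}$$

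$$\mathbb P\big(T_t(L)\text{ has three points at mutual distances}\ge7h_t\big)\le t^{o(1)}L^2u_t. \tag{11}$$

Since $p_t=h_t^d\sqrt{u_t}$, (8) and (10) yield

$$\mathbb P\big(F\cap\{\text{jump at }t+1\}\big)\le t^{o(1)}p_t\,\mathbb P(F)+O(t^{-9}). \tag{12}$$

### 5.4. The gain from moving the mode

Define

$$r_k=\frac{f_k(\theta_k)-f_k(\theta_{k-1})}{u_k},\qquad R_n=\sum_{k=2}^nr_k,\qquad v_k=\min\Big(1,\frac{|\theta_k-\theta_{k-1}|}{h_k}\Big).$$

By (1), $0\le r_k\le K_k(\theta_k)-K_k(\theta_{k-1})\le Cv_k$. Put

$$A_n=\sum_{k\le n}h_k^d\Lambda_k\asymp np_n\sqrt{\log n}.$$

Call a sequence $(Y_t)$ *negligible* if $\sum_{t\le n}|Y_t|=o(A_n)$ almost surely. Since $tp_t$ increases to infinity, Kronecker's lemma shows that

$$\mathbb E|Y_t|=O(t^{-c}p_t)\quad\Longrightarrow\quad(Y_t)\text{ is negligible}. \tag{13}$$

**Lemma 5.4.** *(a) W.o.p., $R_{n'}-R_n\le Cu_n^{-1/2}\log n$ for all $n\le n'\le n+\gamma_n^{-1}$.*

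*(b) If $\kappa>0$, then $R_n/A_n\to\omega\sqrt\kappa/2$ almost surely.*

*Proof.* Let $D_k=M_k-f(\theta)$ and $b_k=f(\theta)-f(\theta_k)\ge0$. From (1),

$$r_k=\frac{D_k-(1-\gamma_k)D_{k-1}}{u_k}+h_k^d\big(b_{k-1}+O(h_k^2)\big)-\zeta_k. \tag{14}$$

Here $\zeta_k=K_k(\theta_{k-1})-\mathbb E[K_k(\theta_{k-1})|\mathcal F_{k-1}]$ is bounded and has conditional variance $O(h_k^d)$. We also have

$$u_k^{-1}-(1-\gamma_{k+1})u_{k+1}^{-1}=O(h_k^d).$$

By (5), $|D_k|+b_k\le C\sqrt{u_k}\log k$ w.o.p. Summation by parts in (14), together with (F1), proves (a).

For (b), write $D_k=\sqrt\kappa\Lambda_k+e_k$. A direct computation gives

$$\frac{\Lambda_k-(1-\gamma_k)\Lambda_{k-1}}{u_k}\sim\Big(\gamma_k-\frac{\alpha-ad}{2k}\Big)\frac{\Lambda_k}{u_k}\sim\frac\omega2h_k^d\Lambda_k.$$

Summing (14), we obtain

$$R_n=\Big(\frac{\omega\sqrt\kappa}2+o(1)\Big)A_n+\frac{e_n}{u_n}-\sum_{k\le n}\zeta_k+O\Big(\sum_{k\le n}h_k^d(|e_k|+b_k)\Big).$$

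Since $D_k+b_k=(f_k-f)(\theta_k)$, Lemma 5.2(a,b) shows that, for each $\epsilon>0$, $\mathbb P(|e_k|+b_k>\epsilon\Lambda_k)=O(k^{-c})$. By (5) and (13), the last sum is $o(A_n)$ almost surely.

Next, $\Lambda_n/u_n=O(A_n)$ and $A_n^2\ge c\,nh_n^d\log n$. Hence $|e_n|/u_n$ and, by (F1), $|\sum_{k\le n}\zeta_k|$ exceed $\epsilon A_n$ with probability $O(n^{-c})$. The Borel–Cantelli lemma proves (b) along $n=\lfloor e^{\sqrt j}\rfloor$. Since $R_n$ is nondecreasing and $A_n$ is regularly varying, (b) holds along all integers. ∎

**Lemma 5.5.** *Almost surely, $J_n\le n^{1+o(1)}p_n$ and $V_n\le n^{1+o(1)}p_nu_n^{1/4}$.*

*Proof.* We show that a move is followed by a proportional expected gain. Let $n<t\le2n$ and $s=\lceil mh_n^{-d}\rceil$, where $m\ge1$ is a constant to be chosen. Condition on $\mathcal F_t$. Assume, as holds w.o.p., that $x=\theta_{t-1}$ and $x'=\theta_t$ lie in $B_n$.

For $t<i\le t+s$ put $\tilde u_i=u_i/\prod_{t<j\le i}(1-\gamma_j)$, so that $\tilde u_i\sim u_t$. With sums over this range, telescoping gives

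$$\sum\tilde u_ir_i=\max_\Omega\Big(f_t+\sum\tilde u_iK_i\Big)-f_t(x')-\sum\tilde u_iK_i(\theta_{i-1}).$$

Restricting the maximum to $\{x,x'\}$ bounds this from below by

$$\frac12|Z|-u_tr_t+\sum\tilde u_i\Big(\frac{K_i(x)+K_i(x')}2-K_i(\theta_{i-1})\Big),\qquad Z=\sum\tilde u_i\big(K_i(x)-K_i(x')\big).$$

The sum in this lower bound has conditional mean at least $-Cmu_t\rho_n^2$. The terms of $Z$ are independent and bounded by $Cu_tv_t$. By (4), $\operatorname{Var}Z\ge cmu_t^2v_t^2$. Comparing second and fourth moments, we get $\mathbb E|Z|\ge\frac12\mathbb E|Z-\mathbb EZ|\ge c\sqrt m\,u_tv_t$. Since $r_t\le Cv_t$, a large enough $m$ gives

$$v_t\le\mathbb E[R_{t+s}-R_t\mid\mathcal F_t]+C\rho_n^2.$$

Multiply by $\mathbf 1\{\theta_t\ne\theta_{t-1}\}$, sum over $t$, and take expectations. By (8) and (F1), w.o.p. every interval of length $s$ in $(n,2n]$ contains at most $n^{o(1)}$ moves. So each $r_i$ is counted at most $n^{o(1)}$ times. By Lemma 5.4(a) and (8),

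$$\mathbb E\sum_{n<t\le2n}v_t\le n^{o(1)}\big(\mathbb E[R_{3n}-R_n]+nh_n^d\rho_n^2\big)\le n^{1+o(1)}p_n.$$

By Markov's inequality and the Borel–Cantelli lemma, the sum itself obeys this bound almost surely along $n=2^j$. Finally, a jump has $v_t\ge\min(1,\tau)$, and eventually $|\theta_t-\theta_{t-1}|\le C\rho_nv_t$ for $n<t\le2n$. Summing over dyadic intervals completes the proof. ∎

### 5.5. Proof of Theorems 2.1 and 2.2 for $a>a^*$

We show that the gap between the two highest peaks is equidistributed near zero. This fixes the ratio $J_n/R_n$, and $R_n$ is known from Lemma 5.4.

Fix $\delta$ and $\eta<\min(\tau,1)/4$ as in Lemma 5.2(d). Call $t$ *good* if $G_{t^*}$ holds. This property is constant on each block.

**Step 1. Times that are not good.** By (12) and (13), the jumps from $t$ to $t+1$ with $t$ not good are negligible. By Lemma 5.4(a), the sum of $r_{t+1}$ over a block is eventually at most the sum of $Cp_t\log^5t$ over that block. So (13) shows that $r_{t+1}\mathbf 1\{t\text{ not good}\}$ is negligible too.

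**Step 2. One update at a good time.** The set $U_{t^*}(\epsilon_0)$ splits into compact *clusters* of diameter less than $\eta h_{t^*}$, at mutual distances greater than $\rho_{t^*}(t^*)^{-\delta}$. By (6), $\theta_t$ and $\theta_{t+1}$ lie in clusters. A jump is therefore exactly a change of cluster. The new observation affects at most one cluster, and affects a given one with probability $O(h_t^d)$.

Consider a cluster that meets $T_t(u_t^{-1/2}/2)$, and let $x$ maximize $f_t$ on it. By (6), $x$ is interior to the cluster, so $\nabla f_t(x)=0$. The Hessian bound in $G_{t^*}$ and (6) give, on the cluster,

$$f_t(x')\le f_t(x)-c\Lambda_th_t^{-2}|x'-x|^2.$$

Since $K$ is Lipschitz, the maximum of (7) on the cluster equals

$$f_t(x)+u_t'\big(K_{t+1}(x)+O(u_t/\Lambda_t)\big). \tag{15}$$

The error term vanishes unless the observation affects this cluster. Moreover, for bounded $F$ with $F(0)=0$,

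$$\mathbb E[F(K_{t+1}(x))\mid\mathcal F_t]=f(\theta)h_t^d\Big(\int F(K(z))\,dz+O\big(u_t^{1/4}\sup|F|\big)\Big). \tag{16}$$

Let $g_t$ be the difference between the two largest cluster maxima of $f_t/u_t$, with $g_t=\infty$ if there are fewer than two clusters. Define $g_t^+$ in the same way from $f_{t+1}/u_{t+1}$, using the same clusters. Then $g_t^+=g_{t+1}$, except at the end of a block.

Put $L=u_t^{-1/8}$, and call $t$ *crowded* if at least three clusters meet $T_t(3L)$. By (6) and Lemma 5.2(c), w.o.p. at most $t^{o(1)}$ clusters do so. By (10), (11) and (13), the following sequences, restricted to good times, are negligible:

$$t^{o(1)}h_t^d\,\mathbf 1\{t\text{ crowded}\},\qquad h_t^du_t^{1/4}\,\mathbf 1\{g_t\le L\}. \tag{17}$$

Indeed, their expectations are at most $t^{o(1)}p_tu_t^{1/4}$ and $t^{o(1)}p_tu_t^{1/8}$. The sequence $h_t^du_t/\Lambda_t\asymp p_t/\sqrt{\log t}$ is also negligible.

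Define measures and a function on $[0,\infty)$ by

$$\mu_n(\psi)=\frac{f(\theta)}{A_n}\sum_{t\le n,\ t\text{ good}}h_t^d\,\psi(g_t),\qquad\chi_1(y)=\int(K(z)-y)_+\,dz,$$

with the convention $\psi(\infty)=0$.

Let $t$ be good and not crowded. If the observation affects the leading cluster, then $r_{t+1}=O(u_t/\Lambda_t)$ by (15). If it affects the second cluster, with maximizer $x$, and $g_t\le L_0$, then $r_{t+1}=(K_{t+1}(x)-g_t)_++O(u_t^{1/4})$. In all other cases $r_{t+1}=0$.

Hence, at good times, $\mathbb E[r_{t+1}|\mathcal F_t]=f(\theta)h_t^d\chi_1(g_t)$ up to negligible terms. Step 1, (F3) and Lemma 5.4(b) give

$$\mu_n(\chi_1)\to\omega\sqrt\kappa/2\quad\text{a.s.} \tag{18}$$

**Step 3. Equidistribution of the gap.** Let $\psi\in C_c^\infty(\mathbb R)$ be even, with $\int\psi=0$. There is an even Schwartz function $\phi$ such that

$$\int\big[\phi(y+K(z))+\phi(y-K(z))-2\phi(y)\big]dz=\psi(y). \tag{19}$$

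To see this, consider $\Psi(s)=2\int(1-\cos sK(z))\,dz$. This function is smooth with bounded derivatives, is positive for $s\ne0$, and is equivalent to $s^2\int K^2$ at zero. The image under $K$ of Lebesgue measure on $\{\nabla K\ne0\}$ is absolutely continuous. So the Riemann–Lebesgue lemma gives $\liminf_{|s|\to\infty}\Psi(s)>0$. Since $\hat\psi$ vanishes to second order at zero, we may take $\hat\phi=-\hat\psi/\Psi$.

Let $\Delta_t=(\phi(g_t^+)-\phi(g_t))\mathbf 1\{t\text{ good}\}$. At a good time there are three cases.

- If $g_t>L$, then $g_t^+>L/2$. Hence $\Delta_t=O(t^{-10})$ and $\psi(g_t)=0$.

- If $g_t\le L$ and $t$ is not crowded, the two leading clusters remain the same. Let $x_1,x_2$ be their maximizers. By (15),
$$g_t^+=\big|g_t(1+O(\gamma_t))+K_{t+1}(x_1)-K_{t+1}(x_2)+O(u_t/\Lambda_t)\big|,$$
where the last error is present with probability $O(h_t^d)$. Recall that $\phi$ is even, $y\phi'(y)$ is bounded, and $\gamma_t=h_t^du_t$. So (16) and (19) give
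$$\mathbb E[\Delta_t|\mathcal F_t]=f(\theta)h_t^d\big(\psi(g_t)+O(u_t^{1/4})\big).$$

- If $g_t\le L$ and $t$ is crowded, then $\Delta_t=O(\gamma_t)$ unless the observation affects a cluster meeting $T_t(3L)$. Hence $\mathbb E[|\Delta_t|\mid\mathcal F_t]\le t^{o(1)}h_t^d$.

By (17), it follows that

$$\sum_{t\le n}\mathbb E[\Delta_t|\mathcal F_t]=A_n\mu_n(\psi)+o(A_n).$$

The same cases and (10) give $\mathbb E\Delta_t^2\le t^{o(1)}Lp_t$. Since $tp_t\ge u_t^{-1/2}$, the series $\sum\mathbb E\Delta_t^2/(tp_t)^2$ converges. The martingale strong law then gives $\sum_{t\le n}(\Delta_t-\mathbb E[\Delta_t|\mathcal F_t])=o(np_n)$.

On the other hand, $\sum_{t\le n}\Delta_t$ telescopes on each block, and there are $O(n\gamma_n\log^5n)=o(np_n)$ blocks. We conclude that $\mu_n(\psi)\to0$ almost surely.

Now choose a nonzero even $\psi_0\in C_c^\infty$ with $0\le\psi_0\le\chi_1$ on $[0,\infty)$. By (18), $\mu_n(\psi_0)$ is bounded. Take any subsequence along which it converges. Subtracting multiples of $\psi_0$, we find a number $\ell$ such that $\mu_n(\psi)\to\ell\int_0^\infty\psi$ along this subsequence, for all $\psi$ in any prescribed countable family of even test functions.

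Approximation from above and below extends this to all Riemann integrable functions with bounded support. Since $\int_0^\infty\chi_1=\frac12\int K^2$, (18) identifies $\ell$, whatever the subsequence. Thus, almost surely, for all such functions,

$$\mu_n(\psi)\to\frac{\omega\sqrt\kappa}{\int K^2}\int_0^\infty\psi. \tag{20}$$

**Step 4. Counting the jumps.** For $y\ge0$, let $\chi(y)$ be the volume of $\{K>y\}$. For $y<0$, let it be the volume of the ball of radius $2$. Then $\chi$ is monotone and $\int_0^\infty\chi=\int K=1$. By (15) and (16), for each $\epsilon>0$ and all large good $t$ that are not crowded,

$$(1-\epsilon)\chi(g_t+\epsilon)\le\frac{\mathbb P(\text{jump at }t+1\mid\mathcal F_t)}{f(\theta)h_t^d}\le(1+\epsilon)\chi(g_t-\epsilon),$$

up to an error $O(u_t^{1/4})\mathbf 1\{g_t\le L\}$. Sum over $t$, use (17), (20), (F3) and Step 1, and let $\epsilon\to0$. This gives

$$J_n/A_n\to\omega\sqrt\kappa\Big/\int K^2\quad\text{a.s.}$$

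The limit in Theorem 2.1(iii) follows, because

$$A_n\sim\Big(\frac{2f(\theta)\int K^2}{\omega}\Big)^{1/2}\frac{2\,np_n\sqrt{\log n}}{2-\alpha-ad}.$$

All but $o(J_n)$ of the jumps are changes of cluster, and so have length greater than $u_n^{1/4}n^{-\delta}$. Since $\delta$ is arbitrarily small, $V_n\ge n^{1-o(1)}p_nu_n^{1/4}$. This matches Lemma 5.5, and $np_nu_n^{1/4}\asymp n^{1-(3\alpha+ad)/4}$. ∎

### 5.6. Proof of Theorems 2.1 and 2.2 for $a=a^*$

Now $u_n\asymp h_n^4$. Lemma 5.5 gives the upper bounds. Since $V_n\ge\tau h_nJ_n$, it remains to bound $J_n$ from below.

Let $k_1=3$ and $k_{j+1}=k_j+\lceil\gamma_{k_j}^{-1}\log^3k_j\rceil$. Let $\mathcal T_j$ be the set of integers in $[k_{j+1}-\gamma_{k_{j+1}}^{-1}/4,\ k_{j+1})$.

We condition on $\mathcal F_{k_j}$ and assume that $\|f_{k_j}-\mathbb Ef_{k_j}\|\le\sqrt{u_{k_j}}\log k_j$. Almost surely this holds for all large $j$. For $t\in\mathcal T_j$, the first $k_j$ observations then contribute at most $\sqrt{u_t}$ to $f_t-\mathbb Ef_t$. In particular, (5) still holds w.o.p. under the conditioning.

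**Step 1. Localization.** Fix $t\in\mathcal T_j$, and write $h=h_t$ and $u=u_t$. By (F1) and Morrey's inequality with exponent $2d$, every cube $Q$ of side $h$ satisfies

$$\mathbb E\sup_Q|S_{(k_j,t]}|^{2d}\le Cu^d.$$

Apply Markov's inequality to each cube of a grid centred at $\theta$. Since $\sum_{v\in\mathbb Z^d}(1+|v|)^{-2d}<\infty$, with probability at least $1/2$,

$$|f_t(x)-f(x)|\le C(h^2+h|x-\theta|)\quad\text{on }B_t. \tag{21}$$

Choose a constant $q$ such that (21) forces $f_t<f_t(\theta)$ on $B_t\setminus B'$, where $B'$ is the closed ball $B(\theta,qh)$. Fix $z$ with $|z-\theta|=(q+\tau+8)h$, and let $B''$ be the closed ball $B(z,5h)$. Under (21), $\max_{B'}f_t-f_t(z)\le Ch^2$.

**Step 2. A jump has probability at least $cp_t$.** We use a pivotality argument, in the spirit of Russo's formula (see [9]). Take the coin representation with $I=(t-\gamma_t^{-1}/2,\ t-\gamma_t^{-1}/4]$, and with balls $W_i$ on which $K_i(z)\ge c$. For these indices, $cu\le w_{t,i}\le(1-c_1)u$ with a constant $c_1>0$. Within $B_t$, the coins affect only $B''$. Their number $m$ satisfies $m\asymp1/u$ with probability tending to one.

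Generate the coins by ordering them uniformly at random and turning the first $N$ to heads, where $N$ is binomial with parameters $(m,1/2)$. Let $Z_l$ be the value of $\max_{B'}f_t-\max_{B''}f_t$ when the first $l$ coins are heads. The sequence $(Z_l)$ is nonincreasing, with steps of size at most $(1-c_1)u\sup K$.

With probability at least $1/4$, we have (21), $m\asymp1/u$ and $|N-m/2|\le2\sqrt m$. In that case $Z_N>0$. Each further head raises $f_t(z)$ by at least $cu$, and $h^2\asymp u\sqrt m$. So $Z_l\le0$ for $l\ge N+C\sqrt m$.

Therefore the following three conditions hold together with probability at least $1/4$:

- $m\asymp1/u$;
- $f_t<f_t(\theta)$ on $B_t\setminus(B'\cup B'')$;
- the last index $l^*$ with $Z_{l^*}>0$ exists, and $|l^*-m/2|\le C\sqrt m$.

These conditions do not involve $N$. Given them, $N=l^*$ with probability at least $c/\sqrt m$. Using (5), we find that, with probability at least $c\sqrt u$, the point $\theta_t$ lies in $B'$ and some $x\in B''$ satisfies

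$$f_t(x)\ge M_t-(1-c_1)u\sup K.$$

With conditional probability at least $ch^d$, the next observation gives $K_{t+1}(x)>(1-c_1/2)\sup K$. By (7), $\theta_{t+1}$ then lies within $2h$ of $x$, and there is a jump.

Let $Y_t$ be the indicator of a jump at $t+1$ with both ends within $(q+\tau+15)h$ of $\theta$. We have shown that $\mathbb EY_t\ge cp_t$.

**Step 3. Second moment.** Let $Y=\sum_{t\in\mathcal T_j}Y_t$, so that $\mathbb EY\ge cu^{-1/2}$. The jumps counted by $Y_{t'}$ involve a bounded number of cubes, and they require $|X_{t'+1}-\theta|\le Ch$. So Lemma 5.3(a) gives, for $t<t'$ in $\mathcal T_j$,

$$\mathbb E[Y_{t'}\mid\mathcal F_{t+1}]\le Ch^d\min\Big(1,\big((t'-t-1)h^d\big)^{-1/2}\Big).$$

The sum of these bounds over $t'$ is $O(u^{-1/2})$. Hence $\mathbb EY^2\le Cu^{-1/2}\,\mathbb EY$. By the Paley–Zygmund inequality, $Y\ge cu_{k_{j+1}}^{-1/2}$ with probability at least $c$, conditionally on $\mathcal F_{k_j}$. Call the index $j$ *successful* when this occurs. This event belongs to $\mathcal F_{k_{j+1}}$.

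**Step 4. Summing over the windows.** Fix $\epsilon\in(0,1)$, and let $j_n$ be the largest $j$ with $k_{j+1}\le n$. By the strong law for bounded martingale differences, almost surely $[(1-\epsilon)j_n,j_n]$ contains at least $c\epsilon j_n$ successful indices for all large $n$.

If $\alpha<1$, then $k_j=j^{1/(1-\alpha)+o(1)}$. If $\alpha=1$, then $\log k_j\sim3j\log j$. In both cases $j_n=n^{1-\alpha+o(1)}$, and $k_j\ge n^{1-\epsilon+o(1)}$ for $j\ge(1-\epsilon)j_n$. Thus

$$J_n\ge n^{1-\alpha+(1-\epsilon)(\alpha-ad)/2+o(1)}.$$

Letting $\epsilon\to0$ gives the exponent $1-(\alpha+ad)/2$. ∎
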